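# When Is Data Splitting Optimal?

Claude

*Autonomous unpublished manuscript*

A model developed by informal analysis is usually assessed on observations withheld from the analyst. We compare this practice with every other way of releasing information and every method of assessment, requiring accuracy in mean square whatever the analyst does. In the normal linear model with $n$ observations and $p\ge2$ coefficients, suppose that the release supports estimation with the worst-case accuracy of $k$ observations and that the assessment has the accuracy of $m$. We prove that $(1-1/p)\sqrt m\le\sqrt{n-k}+3\sqrt{k/p}$, so a matched split in fixed proportions is optimal as $p\to\infty$. We then treat subset selection with an orthogonal design, known error variance, and a known bound $s=p^{a}$, $0<a<1$, on the number of nonzero coefficients. For fixed $m/n$, we find the exact asymptotic constant in the smallest prediction error that can be guaranteed with high probability. Splitting attains it if and only if $a\ge1/2$. For sparser models, the optimum is attained by letting the validation data veto variables at random.

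KEY WORDS: Adaptive data analysis; Cross-validation; Minimax bounds; Subset selection; van Trees inequality.

## 1. INTRODUCTION

Regression models often come from a mixture of plots, tests, and subject-matter judgment that nobody could write down as an algorithm. Picard and Cook (1984) recommended data splitting for such models, and regarded the information lost to model development as the unavoidable price of a sound assessment. They gave no proof, and described a "catch-22" that seemed to prevent one: a framework precise enough for comparing splitting with its competitors would presumably also supply a better method.

This article makes the comparison by specifying the distribution of the data and leaving the analyst unspecified. A custodian may disclose anything, such as a subsample, noisy estimates, or synthetic data. The custodian must then assess whatever model comes back, and may use all of the data to do so.

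There are two main results, both for normal errors. When many coefficients must be estimated, the price is unavoidable, and matched splitting asymptotically pays no more than necessary. When at most $s$ of $p$ orthogonal variables are active, the answer changes at $s=\sqrt p$. Above that point splitting is asymptotically minimax. Below it splitting can be beaten, and we determine by exactly how much.

Section 2 reviews earlier work and formulates the problem. Section 3 gives the basic inequality, and Section 4 treats subset selection. Examples and concluding remarks follow in Sections 5 and 6. The proofs are in the Appendix.

## 2. MOTIVATION AND BACKGROUND

### 2.1 Alternatives to Splitting

Cox (1975) studied the efficiency of splitting, and much later work has found it wasteful. When the selection rule is known, Fithian, Sun, and Taylor (2014) recover information left over in the estimation data. Tian and Taylor (2018), Rasines and Young (2023), and Leiner et al. (2025) divide the information by adding noise. Neufeld, Perry, and Witten (2026) review these methods.

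In that literature, Fisher information is accounted for by conditioning on what was used in selection. Such accounting does not limit methods that decline to condition, and Goeman and Solari (2024) show that conditioning can itself be wasteful. Dwork et al. (2015) and Russo and Zou (2016) show that data can be reused after sufficiently restricted disclosure to an arbitrary analyst.

The closest lower bounds concern sequences of adaptive queries (Hardt and Ullman 2014; Steinke and Ullman 2015; Wang, Lei, and Fienberg 2016). Talwar (2026) studies evaluation without a fresh test set or access to the training process. From the work on adaptive queries we borrow the idea of a query correlated with the errors of earlier answers. Those bounds determine orders of magnitude, however. Withholding half of a sample changes only constants, so the present question requires sharp ones.

### 2.2 Protocols

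Consider the model

$$Y=X\beta+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I),\tag{2.1}$$

where $X$ is a fixed $n\times p$ matrix of rank $p$. We take $\sigma$ to be known. Our lower bounds remain valid in any larger model. Put $C=X^TX/n$ and $\|b\|_C^2=b^TCb$. As in Picard and Cook, the predictive ability of a fitted vector $b$ is measured by

$$\mathrm{IMSE}(b)=\sigma^2+\|b-\beta\|_C^2 .$$

A *protocol* has three parts:

1. A *release* $W$, which is any randomized function of the data.
2. A *reference fit* $\tilde\beta$, computed from $W$, whose accuracy measures how useful the release is.
3. An *assessment*, computed from the analyst's fit and the custodian's record $D$. The record contains the data, the custodian's random numbers, and $W$.

An *analyst* is any randomized rule that turns $W$ into a fit $\hat\beta\ne\tilde\beta$. The custodian does not know the rule. Because rules may embody good prior knowledge, worst cases are taken jointly over the rule and $\beta$.

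Dialogues between analyst and custodian are covered as well. Let $W$ be the transcript of the dialogue that produces $\tilde\beta$. The analysts in our lower bounds follow that dialogue and depart from it only in their final answer.

### 2.3 Two Effective Sample Sizes

The part of the predictive ability that depends on the analyst is

$$\Delta=\mathrm{IMSE}(\hat\beta)-\mathrm{IMSE}(\tilde\beta).$$

Let $\hat\Delta$ be its assessment. Define the *estimation size* $k$ and the *validation size* $m$ by

$$\frac1k=\sup_\beta\frac{E\|\tilde\beta-\beta\|_C^2}{p\sigma^2},\qquad
\frac1m=\sup_{\beta,\ \text{analyst}}E\,\frac{(\hat\Delta-\Delta)^2}{4\sigma^2\|\hat\beta-\tilde\beta\|_C^2}.\tag{2.2}$$

Neither unbiasedness nor conditional accuracy is required.

To interpret these numbers, reserve $n_v$ rows $V$ of $X$ that are *matched*, meaning that $V^TV/n_v=C$. Release the other observations, let $\tilde\beta$ be their least squares fit, and let $\hat\Delta$ be the difference of the two validation mean squares. If $\epsilon_v$ denotes the validation errors, then

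$$\hat\Delta-\Delta=-2\epsilon_v^TV(\hat\beta-\tilde\beta)/n_v .$$

Hence $k=n-n_v$ and $m=n_v$.

It is convenient to put $\theta=(X^TX)^{1/2}\beta/\sigma$. The full least squares estimate $Z\sim N(\theta,I)$ is sufficient. Estimating $\Delta$ amounts to estimating $u^T\theta$, where $u$ is the unit vector along $\hat\theta-\tilde\theta$. If $A$ denotes that estimate, (2.2) becomes

$$\sup E\|\tilde\theta-\theta\|^2=pn/k,\qquad \sup E(A-u^T\theta)^2=n/m.\tag{2.3}$$

## 3. FORMAL DEVELOPMENTS

*Theorem 1.* In model (2.1) with $p\ge2$, every protocol with $k>0$ satisfies $k\le n$ and

$$\Big(1-\frac1p\Big)\sqrt m\le\sqrt{n-k}+3\sqrt{k/p}.\tag{3.1}$$

In particular, $k+m\le n\{1+O(p^{-1/2})\}$. The same holds if $\Delta$ is replaced in (2.2) by $\mathrm{IMSE}(\hat\beta)$.

This follows from an inequality that needs neither normality nor linearity.

*Theorem 2.* Let $\theta\in R^p$, $p\ge2$, and the data have a joint density $\varrho$ that is continuously differentiable in $\theta$, with

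$$\mathcal I=p^{-1}E\|\nabla_\theta\log\varrho\|^2<\infty .$$

Suppose that some function $\tilde\theta$ of the release has $E\|\tilde\theta-\theta\|^2\le p/\kappa$, where $\kappa>0$. Suppose also that $E_\theta(A-u^T\theta)^2\le1/f$ for every $\theta$ and every randomized rule choosing a unit vector $u$ from the release. Then $\kappa\le\mathcal I$ and

$$\Big(1-\frac1p\Big)\sqrt f\le\sqrt{\mathcal I-\kappa}+3\sqrt{\kappa/p}.\tag{3.2}$$

The conclusion $\kappa\le\mathcal I$ is the van Trees inequality (Gill and Levit 1995). Inequality (3.2) says that in high dimensions the precision of an assessment must come out of the slack in that inequality.

The last term of (3.1) cannot be dropped. After a matched split, $u^T\tilde\theta$ has mean squared error at most $pn/k$. The validation estimate of $u^T\theta$ is conditionally unbiased with variance $n/n_v$. Weighting the two by these precisions gives $m\ge n_v+k/p$.

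Exact matching is also unnecessary. Kyng, Luh, and Song (2020) prove that for vectors $a_i$ and independent, finitely supported variables $\chi_i$, some outcome satisfies

$$\Big\|\sum(\chi_i-E\chi_i)a_ia_i^T\Big\|\le4\Big\|\sum\mathrm{var}(\chi_i)(a_ia_i^T)^2\Big\|^{1/2}$$

in operator norm. Take $a_i=(X^TX)^{-1/2}x_i$, where $x_i^T$ is the $i$th row of $X$, and let $\chi_i$ be Bernoulli with mean $f$. If $\ell$ is the largest leverage, we obtain a split with

$$(f-2\sqrt\ell)X^TX\preceq V^TV\preceq(f+2\sqrt\ell)X^TX .$$

When $2\sqrt\ell<\min(f,1-f)$, least squares on the two parts gives $k\ge n(1-f-2\sqrt\ell)$ and $m\ge n(f-2\sqrt\ell)$. Thus, if $p\to\infty$ and $\ell\to0$, splitting attains the bound (3.1) asymptotically at every fixed validation fraction.

## 4. SUBSET SELECTION

Suppose now that $X^TX=nI$ and that $\beta$ belongs to the set $\mathcal B_s$ of vectors with at most $s$ nonzero components. Let $p\to\infty$ with $s=p^{a+o(1)}$, where $0<a<1$, and fix $0<f<1$. In this section the supremum defining $m$ is taken over $\mathcal B_s$, and protocols may depend on $s$.

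Call $R$ *attainable* if some sequence of protocols has $\liminf m/n\ge f$ and

$$\sup_{\beta\in\mathcal B_s}\Pr\Big\{\mathrm{IMSE}(\tilde\beta)-\sigma^2>R\,\frac{2\sigma^2s\log p}{n}\Big\}\to0.\tag{4.1}$$

With no assessment required, the best constant is $1-a$ (Donoho et al. 1992; see Su and Candès 2016 for bounds in probability). A matched split that reserves a fraction $f$ therefore gives $(1-a)/(1-f)$. Reserving a smaller fraction and releasing the rest does not suffice, by Theorem 1 applied to $s$ fixed coordinates.

Define

$$F(\lambda;a,f)=(1-f)\lambda^2+f\Big(\lambda-\sqrt{a/(1-f)}\Big)_+^2,\tag{4.2}$$

and let $\Lambda>0$ solve $F(\Lambda;a,f)=1-a$.

*Theorem 3.* Under the assumptions of this section, the infimum of the attainable constants is

$$\Lambda^2=\begin{cases}\Big(\sqrt{1-a-af}+f\sqrt{a/(1-f)}\Big)^2,&a<1/2,\\[4pt] (1-a)/(1-f),&a\ge1/2.\end{cases}$$

It is strictly below the constant for splitting exactly when $a<1/2$.

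Here is an informal explanation. Put $L=\sqrt{2\log p}$, and suppose that a coordinate of size $xL$ is selected with probability $p^{-Q(x)}$. Normality forces $Q''\le2$. Accurate assessment forces $Q''\le2(1-f)$, but only at sizes that can actually occur among the selected coordinates. With $p^a$ nonzero coordinates, these are the sizes where $Q<a$. Controlling false selections requires $Q(0)\ge1-a$. The weaker constraint can therefore be exploited precisely when $a<1-a$.

To describe the optimal protocol, let $U$ and $H$ be the estimates of $\theta$ from the two parts of a matched split. They are independent, with

$$U\sim N\{\theta,I/(1-f)\},\qquad H\sim N(\theta,I/f),\qquad Z=(1-f)U+fH .$$

If no such split exists, use $U=Z+\sqrt{f/(1-f)}\,\omega$ and $H=Z-\sqrt{(1-f)/f}\,\omega$ with an independent standard normal vector $\omega$, as in Rasines and Young (2023).

Fix a small $\eta>0$ and set

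$$\lambda=\Lambda+\eta,\qquad c=\Lambda-\sqrt{\frac a{1-f}},\qquad\delta=\frac{\eta\sqrt{1-f}}2,\qquad b_j=c-\frac{1-f}f\Big(\frac{|U_j|}L-\lambda\Big).$$

Each variable receives an indicator $B_j$ as follows.

1. If $|U_j|<\lambda L$, reject the variable: $B_j=0$.
2. If $|U_j|\ge\lambda L$ and $b_j<2\delta$, accept it: $B_j=1$.
3. Otherwise *test* it. Put $\xi_j=\mathrm{sgn}(U_j)(b_j-\delta)L$ and independently set $B_j=1$ with probability
$$\gamma_j=\frac{e^{z_j}}{1+e^{z_j}},\qquad z_j=f\xi_j\{H_j-\mathrm{sgn}(U_j)b_jL\}.$$

Set $\xi_j=0$ for untested variables. Release only $\tilde\theta_j=U_jB_j$, so that a vetoed variable looks like any other rejected variable. Assess $u^T\theta$ by $\sum u_jA_j$, where

$$A_j=H_j-\xi_j(B_j-\gamma_j).\tag{4.3}$$

When $a\ge1/2$, nothing is tested, and the protocol is ordinary splitting followed by thresholding.

The use of held-out data to remove variables goes back at least to Wasserman and Roeder (2009). Noisy consultation of a holdout appears in Dwork et al. (2015), and logistic randomization and unbiased estimation after randomized selection appear in Tian and Taylor (2018). What matters here is the choice of location and slope. It confines the variance inflation to coefficient sizes that, with high probability, are absent from the selected set.

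The assessment (4.3) is conditionally unbiased for every $\beta$. Its conditional variance matches that of splitting only with high probability, and this qualification is essential.

*Theorem 4.* In Theorem 3, require instead that for every analyst and every $\beta\in\mathcal B_s$, the assessment $A$ be unbiased given $(W,u)$, with conditional variance at most $1/f+o(1)$, almost surely and uniformly. Then the infimum of the attainable constants is $(1-a)/(1-f)$ for every $0<a<1$.

Picard and Cook judged assessments by conditional unbiasedness and conditional variance. By that standard, splitting is optimal throughout this range of sparsity.

## 5. EXAMPLES

### 5.1 An Analyst With a Hunch

Theorem 1 does not depend on malice. Suppose that the analyst has an independent normal guess $\theta+g\cot\alpha/\sqrt\kappa$, where $\kappa=k/n$ and $g$ is standard normal. The guess has the precision of $k\tan^2\alpha$ observations. The analyst moves $\tilde\theta$ a fixed distance toward it, and the custodian is uncertain about $\alpha$.

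This is the analyst used in the proof of Theorem 2. Let $\alpha$ have a smooth density rescaled to $(0,\alpha_0)$, with $\alpha_0\to0$ and $p\alpha_0^2\to\infty$. If $k/n$ stays away from 1, inequality (A.2) below gives $m\le(n-k)\{1+o(1)\}$. Private knowledge worth only a slowly growing multiple of $n/p$ observations is thus enough to force the full cost of splitting.

### 5.2 The Saving in Sparse Models

The ratio $(1-a)/\Lambda^2$ is the fraction of the sample effectively available for selection under the optimal protocol. For splitting, that fraction is $1-f$. Table 1 gives some values. They are limits, and convergence may be slow.

*Table 1. Effective Fraction of the Sample Available for Selection*

| $f$ | $a=.05$ | $a=.10$ | $a=.25$ | $a=.40$ | $a\ge.50$ |
|---|---|---|---|---|---|
| .2 | .91 | .88 | .83 | .81 | .80 |
| .5 | .76 | .69 | .57 | .51 | .50 |
| .8 | .52 | .42 | .28 | .22 | .20 |

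As $a\to0$, the fraction tends to 1 for every fixed $f$.

## 6. CONCLUDING REMARKS

The catch-22 disappears once the data are modeled and the analyst is not. Splitting can then be compared with all of its competitors. In the models studied here, it is asymptotically optimal for estimating many coefficients and for selecting at least $\sqrt p$ of them.

The results concern a single assessment under squared error. Theorem 3 uses an orthogonal design, exact zeros, and known $s$ and $\sigma$, and it bounds prediction error in probability rather than in expectation. Its optimal protocol also shows the analyst only the accepted coefficients. If sparsity fails, (4.3) remains unbiased, but our bound on its variance grows by a factor of order $\log p$. We have not determined the best constant for $a<1/2$ when the full validation size is demanded at nonsparse $\beta$ as well.

## APPENDIX

### A.1 Proofs of Theorems 1 and 2

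Put $e=\theta-\tilde\theta$ and $S=\nabla_\theta\log\varrho$. Adding the release and the custodian's random numbers to the data does not change $S$, so we regard $\varrho$ as the density of $(\theta,D)$. Integration by parts for fixed $D$ gives $E\,S^Te=-p$. Therefore

$$0\le E\|S+\kappa e\|^2=p\mathcal I-2\kappa p+\kappa^2E\|e\|^2\le p(\mathcal I-\kappa).\tag{A.1}$$

Let $g\sim N(0,I)$ and an angle $\alpha$ be independent of each other and of $(\theta,D)$. Give $\alpha$ a continuously differentiable density $\psi$ that vanishes outside $(-\pi/2,\pi/2)$ and has Fisher information $J<\infty$. With $h=\sqrt\kappa\,e$, define

$$v=g\cos\alpha+h\sin\alpha,\qquad w=-g\sin\alpha+h\cos\alpha,\qquad u=v/\|v\|.$$

For each fixed $\theta$, the vector $u$ is a randomized function of the release, so it defines an analyst.

Let $\varphi$ denote the standard normal density. The map $(g,h)\mapsto(v,w)$ is a rotation. The density of $(\alpha,v,w,D)$ is thus proportional to

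$$\psi(\alpha)\,\varphi(g)\,\varrho(\tilde\theta+h/\sqrt\kappa,\,D).$$

With $(v,w,D)$ fixed, $\partial h/\partial\alpha=g$ and $\partial g/\partial\alpha=-h$. The logarithmic derivative of this density in $\alpha$ is therefore

$$\Omega=\psi'(\alpha)/\psi(\alpha)+g^T(S+\kappa e)/\sqrt\kappa .$$

By independence and (A.1), $E\Omega^2\le J+p(\mathcal I-\kappa)/\kappa$.

The assessment $A$ is a function of $(v,D)$, whereas $\partial(u^T\theta)/\partial\alpha=u^Tg/\sqrt\kappa$. Integration by parts in $\alpha$ gives

$$E\{(A-u^T\theta)\Omega\}=E(u^Tg)/\sqrt\kappa .$$

Gaussian integration by parts gives $E(u^Tg)=(p-1)E(\cos\alpha/\|v\|)$. Since $E(\|v\|^2\mid\alpha)\le p$, Jensen's inequality bounds this below by $(p-1)p^{-1/2}E\cos\alpha$. The Cauchy–Schwarz inequality now yields

$$\Big(1-\frac1p\Big)^2(E\cos\alpha)^2f\le\mathcal I-\kappa+\frac{\kappa J}p.\tag{A.2}$$

Take $\psi(\alpha)=\alpha_0^{-1}\cos^2\{\pi\alpha/(2\alpha_0)\}$ on $|\alpha|\le\alpha_0=\pi\sqrt\tau/2$, where $0<\tau\le1$. Then $J=4/\tau$ and $E\alpha^2=\tau(\pi^2/12-1/2)\le\tau/3$, so $1/E\cos\alpha\le1+\tau/5$.

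Put $x=\mathcal I-\kappa$, $y=\kappa/p$, and $\tau=\min(1,2\sqrt{y/x})$. Then $\sqrt{x+4y/\tau}\le\sqrt x+2\sqrt y$ and $\tau\sqrt x\le2\sqrt y$. Hence

$$(1-1/p)\sqrt f\le(1+\tau/5)(\sqrt x+2\sqrt y)\le\sqrt x+3\sqrt y,$$

which proves Theorem 2.

For Theorem 1, use (2.3) and the prior $N(0,I/\varepsilon)$. Then $\mathcal I=1+\varepsilon$, $\kappa=k/n$, and $f=m/n$. Let $\varepsilon\to0$.

If $\mathrm{IMSE}(\hat\beta)$ itself is assessed, take $\hat\theta=\tilde\theta+u$. Up to known terms and the scale factor in (2.3), the target is $u^T\theta-\|e\|^2/2$. Its derivative in $\alpha$ has the extra term $-e^Tg/\sqrt\kappa$. This has mean zero, so the proof is unchanged. ∎

### A.2 Proof of Theorem 3: Lower Bound

Suppose that some $R<\Lambda^2$ is attainable. Choose $\lambda$ with $\sqrt R<\lambda<\Lambda$. Then choose $\eta>0$ so small that $a'=a-5\eta$ and $f'=f-3\eta$ are positive and

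$$F(\lambda;a',f')<1-a,\qquad (1-3\eta)(1-\eta)^2\lambda^2>R.\tag{A.3}$$

Let $h=\lambda/M$, where the integer $M$ is large but fixed, and put $x_i=\lambda-ih$ for $-1\le i\le M$. We construct an analyst who alters one coefficient and defeats the assessment.

**Step 1: A selection profile.** Put $\mu=\lambda L$. Draw the $\theta_j$ independently from the following prior $\Pi$:

- With probability $(1-\eta)s/p$, set $\theta_j=\mu$.
- With probability $\eta s/(2p)$, draw $\theta_j$ uniformly from $(0,\mu)$.
- Otherwise set $\theta_j=0$.

The probability of more than $s$ nonzero coordinates is $O(1/s)$.

Let $\hat S=\{j:\tilde\theta_j>\eta\mu\}$, and let $N(K)$ count the $j\in\hat S$ with $\theta_j\in K$. With probability tending to 1, at least $(1-2\eta)s$ coordinates equal $\mu$, and $\|\tilde\theta-\theta\|^2\le RsL^2$. By (A.3), it follows that

$$N(\{\mu\})\ge\eta s,\qquad N(\{0\})\le s/\eta^2.\tag{A.4}$$

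Let $\bar\varphi$ be the marginal density of $Z_j$, and define

$$q(t)=\frac1p\sum_{j\in\hat S}\frac{\varphi(Z_j-t)}{\bar\varphi(Z_j)},\qquad Q(x)=-\frac{\log q(xL)}{\log p}.$$

Whatever the protocol, the $\theta_j$ are independent given $D$, with distributions $\varphi(Z_j-t)\Pi(dt)/\bar\varphi(Z_j)$. Thus $N(K)$ is conditionally a sum of independent indicators, with mean

$$\nu(K)=p\int_Kq\,d\Pi .$$

Using $E(|N-\nu|\mid D)\le\sqrt\nu$ and $\min\{1,|\log(1+z)|\}\le2|z|$, we obtain

$$E\Big[\min\Big\{1,\Big|\log\frac{N(K)+p^\eta}{\nu(K)+p^\eta}\Big|\Big\}\Bigm|D\Big]\le\frac{2\sqrt{\nu(K)}}{\nu(K)+p^\eta}\le p^{-\eta/2}.\tag{A.5}$$

Also, $Eq(t)\le1$ for every $t$. By (A.4), (A.5), Markov's inequality, and the normal tail bound, the following $D$-measurable event has probability tending to 1:

$$q(\mu)\ge\frac\eta2,\qquad q(0)\le\frac{3s}{\eta^2p},\qquad q(\mu+hL)\le\log p,\qquad\max_j|Z_j|\le(\lambda+2)L .$$

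We work on this event, where all $o(1)$ terms are uniform. Writing $Q_i=Q(x_i)$, we have

$$Q_{-1}\ge-o(1),\qquad Q_0\le o(1),\qquad Q_M\ge1-a-o(1).\tag{A.6}$$

Moreover, $|(\log q)'(t)|\le\max_j|Z_j-t|$, so $|Q'|\le4\lambda+4$ on $[0,\lambda]$. Take $h$ small enough that $(4\lambda+4)h\le\eta$.

**Step 2: A poorly protected range of sizes.** Consider the exponential family on $\hat S$ given by

$$P_t(j)=\frac{\varphi(Z_j-t)}{p\,q(t)\,\bar\varphi(Z_j)} .$$

Its Fisher information is $I(t)=1+(\log q)''(t)\ge0$. Hence $Q''(x)=2\{1-I(xL)\}$, and

$$Q_{i-1}-2Q_i+Q_{i+1}=2h^2(1-I_i),\qquad I_i=\int_{-1}^1(1-|z|)\,I\{(x_i+hz)L\}\,dz.\tag{A.7}$$

We claim that some $i\in\{1,\dots,M-1\}$ satisfies

$$Q_i\le a-4\eta\quad\text{and}\quad I_i\le f-3\eta.\tag{A.8}$$

Suppose not. Summing (A.7) twice and using (A.6) gives

$$Q_i\le2h^2\sum_{l=0}^{i-1}(i-l)(1-I_l)+o(1).$$

Put $r=\sqrt{a'/(1-f')}$. If $I_l>f'$ for all $1\le l<i$ with $lh\le r$, comparison with an integral gives

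$$Q_i\le2\int_0^{ih}(ih-y)(1-f'1_{\{y\le r\}})\,dy+O(h)+o(1)=F(ih;a',f')+O(h)+o(1).$$

The implied constant depends only on $\lambda$. For small $h$ and $ih\le r$, the right side is at most $a'+\eta=a-4\eta$. If also $i<M$, the failure of (A.8) then forces $I_i>f'$. By induction the bound holds at $i=M$. For small $h$, this contradicts (A.3) and (A.6), and the claim follows.

**Step 3: The analyst finds that range.** The analyst cannot compute $q$. For fixed $\theta$, however, the counts $N(K)$ are functions of the release.

For $0\le i\le M$, let $K_i\subset(0,\mu)$ be an open interval of length 1 with endpoint $x_iL$. Draw $\zeta$ uniformly from $(0,1)$ and compute

$$G_i=\frac{\lfloor\zeta+\log\{N(K_i)+p^\eta\}\rfloor}{\log p}.$$

Choose the first $i\in\{1,\dots,M-1\}$ for which

$$G_i\ge3\eta,\qquad G_{i-1}-2G_i+G_{i+1}\le-2h^2(1-f+2\eta),\tag{A.9}$$

and choose $i=1$ if there is none.

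Let the *ideal analyst* do the same with $\nu$ in place of $N$. By (A.5), the two choices differ with probability at most $(M+1)p^{-\eta/2}$.

The ideal values satisfy $G_i=\max(a-Q_i,\eta)+o(1)$. If $G_i\ge3\eta$, the bound on $Q'$ shows that $a-Q\ge2\eta-o(1)$ on $[x_i-h,x_i+h]$. The second difference in (A.9) is then $-2h^2(1-I_i)+o(1)$. Consequently the index in (A.8) passes the test, and the ideal choice satisfies

$$Q\le a-2\eta+o(1)\ \text{ on }[x_i-h,x_i+h],\qquad I_i\le f-2\eta+o(1).\tag{A.10}$$

**Step 4: The analyst chooses a variable.** Fix a smooth density $\psi$, compactly supported in $(-1,1)$, with finite Fisher information and $\psi(z)\le(1+\eta)(1-|z|)$. Draw $z^*$ from $\psi$, put $t^*=(x_i+hz^*)L$, and let $K^*=(t^*-L^{-2},t^*+L^{-2})$.

Choose $\hat\jmath$ uniformly among the $j\in\hat S$ with $\theta_j\in K^*$, taking $\hat\jmath=1$ if there are none. Let $u$ be the corresponding coordinate vector.

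Consider the ideal analyst, and condition on $(D,\zeta,t^*)$. Given $\theta_j\in K^*$, the conditional mean number of competitors of $j$ is at most $\nu(K^*)$. Jensen's inequality gives, for $j\in\hat S$ and $t\in K^*$,

$$\Pr(\hat\jmath=j,\ \theta_j\in dt)\ge\frac{P_t(j)\,\nu(dt)}{1+\nu(K^*)}\ge\{1-o(1)\}\,P_t(j)\,\frac{dt}{|K^*|}.$$

The last step uses two facts. First, $\nu(K^*)\ge p^{2\eta-o(1)}$ by (A.10). Second, the density of $\nu$ varies on $K^*$ by a factor $1+O(1/L)$.

Given $(D,\zeta)$, the distribution of $(\theta_{\hat\jmath},\hat\jmath)$ therefore dominates $1-o(1)$ times that of a pair $(t,j)$, where $t$ is $t^*$ plus an independent uniform error and $j\sim P_t$. The density of $t$ has Fisher information $J=O(L^{-2})$, and

$$EI(t)\le\{1+\eta+o(1)\}I_i\le f-\eta+o(1).$$

The van Trees inequality states that every estimate of $t$ from $j$ has mean squared error at least $1/\{EI(t)+J\}$. Hence the assessment error for the ideal analyst is at least $1/(f-\eta)-o(1)$.

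We may truncate $A$ to $[0,\mu]$ without increasing its error, and squared errors are then $O(\log p)$. Returning to the actual analyst and discarding nonsparse $\theta$ thus change the average error by $o(1)$. Some $s$-sparse $\theta$ and some analyst have error at least $1/(f-\eta)-o(1)$. This contradicts $\liminf m/n\ge f$. ∎

### A.3 Proof of Theorem 3: Upper Bound

Use the protocol and notation of Section 4. Call a quantity *negligible* if it is uniformly $O(p^{-\varepsilon})$ for some $\varepsilon>0$. We suppress the coordinate index where possible.

**Assessment.** For a tested coordinate, the density of $H$ given $(U,B)$ is proportional to

$$\exp\{-f(H-\theta)^2/2\}\,\gamma^B(1-\gamma)^{1-B}.$$

Its logarithmic derivative is $-f(A-\theta)$. Integrating by parts gives

$$E(A\mid U,B)=\theta,\qquad E\{(A-\theta)^2\mid U,B\}=f^{-1}E(\partial A/\partial H\mid U,B).$$

The same identities hold for untested coordinates. Thus $A$ is unbiased given the released value $\tilde\theta=UB$, and

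$$\mathrm{var}(A\mid\tilde\theta)=1/f+\Xi,\qquad \Xi=E\{\xi^2\gamma(1-\gamma)\mid\tilde\theta\}\le c^2L^2/4.\tag{A.11}$$

The coordinates are independent given the release. Every analyst therefore has mean squared assessment error at most $1/f+E\max_j\Xi_j$.

We show that $E\max_j\Xi_j$ is negligible. We may assume $c\ge2\delta$, since otherwise nothing is tested. A tested coordinate has $\delta L\le|\xi|\le cL$. A coordinate accepted without a test has $\Xi=0$. Four cases remain.

*(i) The coordinate is rejected.* Put $y=(1-f)\lambda+fc<\lambda$ and $\delta'=(\lambda-y)/2$. Whenever a test is made,

$$z=|\xi|\{\mathrm{sgn}(U)Z-yL\}.$$

If $|Z|\ge(\lambda-\delta')L$, then $\gamma(1-\gamma)\le e^{-\delta\delta'L^2}$, which is negligible.

Otherwise a test requires both $|U-Z|\ge\delta'L$ and $|Z|<\lambda L$. These events are independent, and the first has negligible probability. The density of $Z$ is at most $(1-f)^{-1/2}$ times that of $U$, so

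$$\Pr(|Z|<\lambda L)\le(1-f)^{-1/2}\Pr(|U|<\lambda L)\le(1-f)^{-1/2}\Pr(B=0).$$

Hence $\Xi$ is negligible given $B=0$, for every $\theta$.

In the other cases the coordinate is tested and accepted, so we condition on $U$. By symmetry, take $U>0$. Then $\Xi=\xi^2E\{\gamma^2(1-\gamma)\}/E\gamma$.

*(ii) $\theta=0$.* Tilting by $e^z$ changes the distribution of $H$ to $N(\xi,1/f)$. Denote the tilted probability and expectation by $\Pr_*$ and $E_*$. Since $\xi=bL-\delta L$,

$$E\gamma\ge\tfrac12E(e^z)\,{\Pr}_*(z\le0)\ge\tfrac14Ee^z,\qquad E\gamma^2\le E(e^z)\,E_*\min(1,e^z).$$

Furthermore,

$$E_*\min(1,e^z)\le{\Pr}_*(H-\xi>\delta L/2)+e^{-f\delta^2L^2/2},$$

which is negligible. So is $\Xi$.

*(iii) $\theta\ge(c+\eta/2)L$.* Since $b\le c$, we have $H-bL\ge\eta L/4$ except with negligible probability. Hence $E(1-\gamma)$ and $\Xi$ are negligible.

*(iv) $\theta\ne0$ and $\theta<(c+\eta/2)L$.* Acceptance requires

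$$|U-\theta|\ge\{\sqrt{a/(1-f)}+\eta/2\}L .$$

The probability that this happens for any of the at most $s=p^{a+o(1)}$ nonzero coordinates is negligible. On that event, use the bound in (A.11).

It follows that $n/m\le1/f+o(1)$.

**Prediction.** For a tested null coordinate,

$$\Pr(B=1\mid U)\le E(e^z\mid U)=p^{-f(b^2-\delta^2)}.$$

For every null coordinate with $w=|U|/L\ge\lambda$, the acceptance probability is thus at most $p^{-fb_+^2+4\delta^2}$. The function $(1-f)w^2+fb_+^2$ has derivative $2(1-f)(w-b_+)>0$, and it equals $(1-f)w^2$ for large $w$. Integration against the normal density gives

$$E(U^2B)\le p^{-(1-f)\lambda^2-fc_+^2+4\delta^2+o(1)}=p^{-(1-a)-2(1-f)\Lambda\eta+o(1)}.$$

The null coordinates therefore contribute $o(s)$ to the expected squared error.

Accepted nonzero coordinates contribute at most $s/(1-f)$ in expectation. Rejected coordinates with $0<|\theta|\le(\lambda+\eta)L$ contribute at most $s(\lambda+\eta)^2L^2$ in total.

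Finally, suppose that $|\theta|>(\lambda+\eta)L$. Rejection requires $|U|\le c_0L$, where $c_0=\lambda+fc_+/(1-f)$. If $|\theta|\le2c_0L$, its probability is negligible by the normal tail bound and case (iii). If $|\theta|>2c_0L$, its probability is at most $2e^{-(1-f)\theta^2/8}$. Thus $\theta^2\Pr(B=0)=o(1)$ uniformly.

Markov's inequality now gives

$$\|\tilde\theta-\theta\|^2\le\{(\Lambda+2\eta)^2+o_P(1)\}\,sL^2$$

uniformly over $\mathcal B_s$. Since $\eta$ is arbitrary, every $R>\Lambda^2$ is attainable.

Solving $F(\Lambda;a,f)=1-a$ gives the displayed formula for $\Lambda^2$. The positive part in (4.2) is nonzero at $\Lambda$ exactly when $a<1/2$, which proves the last assertion. ∎

### A.4 Proof of Theorem 4

Thresholding $U$ and assessing with $H$ attains every $R>(1-a)/(1-f)$, by the prediction argument of A.3 with no tests.

Conversely, suppose that $R$ is attainable and $R<\lambda^2<(1-a)/(1-f)$. Choose $\eta$ to satisfy the second condition in (A.3), and use the prior and the set $\hat S$ of A.2. Replace $\hat S$ by the empty set whenever its size exceeds $s+s/\eta^2$. Then (A.4) still holds with probability tending to 1.

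Choose $j$ uniformly, and let

$$P(t)=\Pr(j\in\hat S\mid j,\ \theta_{-j},\ \theta_j=t),$$

where $\theta_{-j}$ denotes the other coordinates. By (A.4), $EP(\mu)\ge\eta$ for large $p$. With probability at least $\eta/3$, therefore, $P(\mu)\ge\eta/2$ and $\theta_{-j}$ has fewer than $s$ nonzero components. Fix such $j$ and $\theta_{-j}$.

Given $j\in\hat S$, the record $D$ follows an exponential family in $t$, with information $1+(\log P)''(t)$. In this family the assessment of $\theta_j$ is unbiased, with variance at most $1/f+o(1)$. The Cramér–Rao inequality shows that $T=-\log P$ satisfies $T''\le1-f+o(1)$ on the whole line.

Because $T\ge0$ and $T''\le1$, Taylor's formula gives $(T')^2\le2T$. Both $T(\mu)$ and $T'(\mu)$ are therefore bounded, and

$$T(0)\le\{1-f+o(1)\}\mu^2/2 .$$

Averaging over $j$ and $\theta_{-j}$ yields $E|\hat S|\ge p^{1-(1-f)\lambda^2-o(1)}$. This is of larger order than $s$, contradicting the bound on $|\hat S|$. ∎
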